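\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\iter}{\mathit{iter}}

\begin{document}

\title{Recurrent segmentation meets smoothed analysis: a logarithmic threshold for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recurrent segmentation meets smoothed analysis}
\institute{}
\maketitle

\begin{abstract}
Recurring behaviour in a sequence can be modelled by cutting it into $K$
segments that share only $H$ levels. Such models are fitted by alternating
between an optimal segmentation and optimal levels. This method, known as
segmental $k$-means or Viterbi training, is the core of the algorithm of
Wickrama Arachchi and Tatti for temporal networks. In experiments it needs few
iterations. For ordinary $k$-means the same observation is backed by a theorem:
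after a small random perturbation of the input, the longest run has polynomial
expected length. We show that this theorem fails for segmentations, and we
locate the point where it fails. Consider $m$ scalar observations with inverse
polynomial Gaussian noise, under the squared loss or the Poisson loss. A
polynomial bound on all runs holds with high probability if and only if
$H = \bigO{\log m}$. Writing $q = H / \log m$, we construct runs of length
$m^{\Omega(q^{1/3})}$, reaching $2^{m^{\Omega(1)}}$, that survive the noise.
We also prove an upper bound of $m^{\bigO{1 + \sqrt{q}}}$ if unused levels are
dropped, and of $m^{\bigO{1 + q}}$ if they are kept.
\end{abstract}

\section{Introduction}

Many sequences are produced by a few sources that take turns. Gionis and
Mannila~\cite{gionis} modelled this by dividing a sequence into $K$ segments,
each using one of $H$ levels. Wickrama Arachchi and Tatti~\cite{source} brought
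the idea to temporal networks, where a level specifies the Poisson rates of a
block model. Both papers propose an iterative method: find the best
segmentation for the current levels with a dynamic program, re-estimate the
levels, and repeat. The same scheme has long been used to train hidden Markov
models~\cite{juang}.

The running time is the cost of an iteration times the number of iterations.
The first factor is shown in~\cite{source} to be linear in the number of edges.
For the second factor the evidence is empirical: at most 20 iterations were
needed on each dataset.

The standard way to turn such evidence into a theorem is smoothed
analysis~\cite{spielman}. An adversary chooses the input, a little noise is
added, and we bound the longest run on the result. Arthur, Manthey, and
R\"oglin~\cite{amr} proved in this way that $k$-means is polynomial for any
number of centres in any dimension. Our method is $k$-means with one extra
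constraint, a limit on the number of label changes, so one would expect the same
answer, at least for scalar data.

In this paper we show that the answer is different. With high probability, a
perturbed scalar sequence of length $m$ can have a run of length
$2^{m^{\Omega(1)}}$. The run involves no ties and no unused levels. The reason
is that a limit on the number of segments can force a long stretch of the
sequence to change its labels all at once. The cost of such a change is a sum of
many noisy terms, and the starting levels decide which terms enter the sum. Some
choice makes the noise cancel to exponential precision.

Each level can store only about $\log m$ bits of this choice, which suggests
that many levels are necessary. We confirm this with an upper bound that is
polynomial for $\bigO{\log m}$ levels.

Taken together, the two bounds show that the smoothed number of iterations is
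polynomial exactly when $H = \bigO{\log m}$. This holds for the squared loss
of~\cite{gionis} and for the Poisson model of~\cite{source} with a single group
of nodes. Without noise, the construction gives $2^{\Omega(H)}$ iterations.

We define the method and state the main results in Section~\ref{sec:prel}.
Section~\ref{sec:lower} constructs the long runs, and Section~\ref{sec:upper}
explains the upper bound. Earlier work is discussed in
Section~\ref{sec:related}, and limitations in Section~\ref{sec:conclusions}.
The appendix contains the proofs.

\section{Preliminary notation and main results}\label{sec:prel}

Let $x = (x_1, \ldots, x_m)$ be a sequence of reals and let $H, K \le m$. An
\emph{assignment} is a map $z \colon [m] \to [H]$. It has a \emph{cut} between
$i$ and $i + 1$ if $z_i \ne z_{i + 1}$. The cuts divide $[m]$ into
\emph{segments}, and $z$ is \emph{feasible} if it has at most $K$ segments.
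Given \emph{levels} $\mu = (\mu_1, \ldots, \mu_H)$, we define
\[
  \loss(z, \mu) = \sum_{i = 1}^m D(x_i, \mu_{z_i}),
  \qquad
  D(u, v) = \psi(u) - \psi(v) - \psi'(v)(u - v).
\]
The \emph{squared loss} has $\psi(u) = u^2$ and the \emph{Poisson loss} has
$\psi(u) = -\ln u$. All results hold for both. We write $\bar{x}_A$ for the mean
of $x$ over a set $A$, and $\log$ for the binary logarithm. Expanding $D$ gives
the well-known identity
\begin{equation}\label{eq:mean}
  \sum_{i \in A} D(x_i, v)
  = \sum_{i \in A} \psi(x_i) - \abs{A}\psi(\bar{x}_A) + \abs{A} D(\bar{x}_A, v).
\end{equation}

The algorithm starts from arbitrary levels and repeats two steps until the loss
no longer decreases:
\begin{enumerate}
\item Find a feasible $z$ minimizing $\loss(z, \mu)$.
\item Move each level used by $z$ to the mean of the entries assigned to it.
\end{enumerate}
Ties are broken arbitrarily, except that only one of several levels with equal
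values is used. We consider two rules for a level that $z$ does not use: it is
either \emph{dropped} for good, as in~\cite{amr}, or \emph{kept} at its current
value. We write $\iter(x)$ for the largest number of iterations over all starts
with at most $H$ levels.

To see the connection with~\cite{source}, take a temporal network with $P$ node
pairs and timestamps $t_1 < \cdots < t_m$, observed from time $t_0 < t_1$. Put
all nodes in one group and let $x_i = t_i - t_{i - 1}$. The log-likelihood of
rates $\lambda_1, \ldots, \lambda_H$ is
$\sum_i (\ln \lambda_{z_i} - P\lambda_{z_i}x_i)$. Up to an additive constant,
this is minus the Poisson loss of the levels $\mu_h = 1/(P\lambda_h)$. Our two
steps are then the routines \textsc{FindSegments} and \textsc{UpdateLambda}
of~\cite{source}, the latter without its optional shift.

Fix a constant $a > 0$ and let $\sigma = m^{-a}$. A \emph{perturbation} of
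$y \in [1, 2]^m$ is given either by $x_i = y_i + \sigma g_i$ or by
$x_i = y_i + \sigma(g_i - g_{i - 1})$, where $g_1, \ldots, g_m$ are independent
standard Gaussians and $g_0 = 0$. The first model perturbs the values and the
second perturbs the timestamps. All results hold for both. \emph{With high
probability} means with probability $1 - o(1)$ as $m \to \infty$. Throughout,
\[
  q = H / \log m.
\]

\begin{theorem}\label{thm:lower}
There are constants $c, C > 0$, depending only on $a$, such that the following
holds whenever $C \le q \le m^c$.
\begin{enumerate}
\item There are $y$ and $K$ such that, with high probability, the perturbation
of $y$ has a run of at least $m^{c q^{1/3}}$ iterations in which no level is
ever unused.
\item If unused levels are kept, there are $y$ and $K$ such that
$\iter(x) \ge m^{c\sqrt{q}}$ with high probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
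For every $y$, $K$, and $H$, with high probability
$\iter(x) \le m^{\bigO{1 + \sqrt{q}}}$ if unused levels are dropped, and
$\iter(x) \le m^{\bigO{1 + q}}$ if they are kept. The hidden constants depend
only on $a$.
\end{theorem}

Since $\iter(x)$ is nondecreasing in $H$, the two theorems give the threshold.

\begin{corollary}
Let $H = H(m)$ and fix either rule for unused levels. There is a polynomial in
$m$ that bounds $\iter(x)$ with high probability for all $y$ and $K$ if and only
if $H = \bigO{\log m}$.
\end{corollary}

\section{Long runs that survive the noise}\label{sec:lower}

We make the algorithm simulate a counter. Each bit of the counter is a stretch
of the sequence with two good segmentations, and the bits interact through
shared levels. The interactions are exponentially weak, so we must cancel the
noise before they can have any effect.

In this section $Q$ is a large even integer, $d = Q^{100}$, and $N$ and $\rho$
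are positive integers with $N\rho^3 \le \sqrt{Q}$. We change units by writing
the value $3/2 + d^{-7}u$ simply as $u$, and we only use $\abs{u} \le 10d$.
The algorithm is unaffected if we multiply $\psi$ by a positive constant or add
an affine function to it. For both losses we may therefore assume that
\begin{equation}\label{eq:psi}
  \psi'(0) = 0, \qquad \abs{\psi'' - 2} \le d^{-5}, \qquad \abs{\psi'''} \le 1.
\end{equation}
In particular, $D(u, v) = (1 + \bigO{d^{-5}})(u - v)^2$.

\subsection{Building a counter}

Our counter is a threshold network. It adapts a recursion that Michel and
Scott~\cite{michel} gave for \textsc{MaxCut}. The additional property that we
need is a sparse factorization $VV^T$ of the weight matrix.

\begin{proposition}\label{prop:counter}
There is a constant $C_0 \ge 2$ such that for every $N \ge 1$ and
$0 < \beta \le 2^{-C_0N}$ there are a matrix $V$ with $6N + 1$ rows and a vector
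$b$ with the following properties. All their entries have absolute value at most
$\beta$. Each row of $V$ has at most $7$ nonzero entries, and each column has
one or two. The iteration
\[
  s \leftarrow \operatorname{sign}(VV^Ts + b),
\]
started from $s = (-1, \ldots, -1)$, changes $s$ in each of its first $3^N$
steps. During these steps every entry of $VV^Ts + b$ has absolute value at least
$\beta^{5/2}$.
\end{proposition}

We fix such $\beta$, $V$, and $b$. Rows are indexed by $e$ and columns by $h$.

\subsection{Building the sequence}\label{sec:sequence}

We first give \emph{nominal} values for the entries and the levels. The actual
values will be close to them.

A \emph{staircase} with offset $o$ is a sequence $B_0J_1B_1 \cdots J_LB_L$.
The \emph{block} $B_i$ consists of $M = d^2/4$ copies of $o + 2i$. The
\emph{junction} $J_i$ consists of at most $Q^2$ spikes, with a \emph{filler} of
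$d$ copies of $o + 2i - 1$ before, between, and after them. A \emph{spike} is a
triple of entries
\[
  (o + v_1,\ o - v_2,\ o + v_3),
  \qquad v_k = d + \bigO{d^{0.7}},
  \qquad v_1^2 + v_2^2 + v_3^2 = 3d^2.
\]
Its outer entries are called \emph{keys}. Its middle entry is either a third key
or a \emph{payload}. Each key will have a value of its own, while a payload
copies a value from elsewhere.

Each staircase comes with \emph{frame levels}, and is of one of three kinds.
\begin{itemize}
\item A \emph{switch} has an even $L \ge 2$. Its frame levels are $o$, $o + 2L$,
and $o + 2i - 1$ for $i = 1, \ldots, L$.
\item An \emph{anchor} has $L = 1$ and frame levels $o$ and $o + 2$.
\item The \emph{padding} has $L = 0$ and the frame level $o = 5d$. Its only
block may have any length of at least $d$.
\end{itemize}

For every column $h$ of $V$ we have a level with nominal value $p_h$, called a
\emph{coupler}. The sequence is the concatenation of one switch for every row
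$e$ of $V$, a number of anchors, and the padding. We organize the junctions into
\emph{bundles} of $\rho$ junctions each.
\begin{itemize}
\item For each $V_{eh} \ne 0$, switch $e$ has two \emph{link bundles}, one of
odd-numbered junctions and one of even-numbered junctions. Each of these
junctions has $Q$ spikes with payload $p_h$.
\item Switch $e$ also has a \emph{bias bundle} of odd-numbered junctions and a
\emph{spare bundle} of even-numbered junctions. Each of these junctions has $Q$
spikes with three keys.
\item For each frame level of a switch there is a \emph{home bundle}, formed by
the junctions of $\rho$ anchors. Each of them has $Q$ spikes whose payload is
that level.
\item For each junction of a switch, and each of the two or three positions in
which its spikes have keys, there is also a home bundle of $\rho$ anchors. There
are $Q$ keys in that position. For each of these keys, each of the anchors has
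$Q$ spikes with that key as the payload.
\end{itemize}
A switch has $L \le 16\rho \le Q$. There are $\bigO{N\rho^2}$ blocks and
junctions in total, which is at most $Q$. So the length without the padding is
at most $d^3$.

The offsets, the values $p_h$, and the keys are called \emph{sites}. We place
the sites at distance at least $d^{0.6}$ from each other. This can be done one
site at a time, since the $\bigO{Q^3}$ earlier sites exclude only a set of
measure $\bigO{d^{0.63}}$. Offsets of switches are chosen within $d^{0.7}$ of
$0$, and the values $p_h$ within $d^{0.7}$ of $-d$. Anchors are built after the
switches. The payloads of an anchor are all $jd + \bigO{d^{0.7}}$ for one
$j \in \{-1, 0, 1\}$, and we choose its offset within $d^{0.7}$ of $(j + 1)d$.
In a spike, $v_2$ is dictated by the payload or else chosen in
$[d, d + d^{0.7}]$. As $v_1$ ranges over this interval, $v_3$ changes with slope
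$-1 + o(1)$, so most choices of $v_1$ make both outer keys admissible.

\subsection{Forcing the segmentation}

A \emph{selection} chooses one spike in every junction. It determines the levels
that we give to the algorithm: the frame levels, the couplers, and one level for
each key of a selected spike. We require that every selected payload is the
nominal value of one of these levels. Thus each entry of a selected spike has
its \emph{own level}. There are $\bigO{N\rho^2}$ levels, or $\bigO{N\rho}$ if we
leave out the anchors.

A junction is \emph{open} in an assignment if, among the boundaries next to its
entries, the cuts are exactly the four that isolate the three entries of the
selected spike. An assignment is \emph{standard} if it has the following form.
Each switch groups its blocks in one of two \emph{modes},
\[
  \underbrace{(B_0)(B_1B_2) \cdots (B_{L - 1}B_L)}_{\text{mode } +1}
  \qquad\text{or}\qquad
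  \underbrace{(B_0B_1) \cdots (B_{L - 2}B_{L - 1})(B_L)}_{\text{mode } -1},
\]
and every other block forms a group by itself. The junctions between groups are
open, and the isolated entries use their own levels. There are no other cuts
inside a staircase. The segment containing a group uses the frame level at the
nominal mean of its blocks.

All standard assignments have the same number of segments, and we let $K$ be
this number. It does not depend on the selection.

We say that the entries and levels are \emph{close to nominal} if two conditions
hold. Entries of blocks and fillers, frame levels, and payloads that copy frame
levels are within $d^{-1/3}$ of their nominal values. All other entries and
levels are within $d^{0.1}$ of theirs.

\begin{proposition}\label{prop:rigid}
If the entries and levels are close to nominal, then every assignment minimizing
the loss plus $0.9d^2$ times the number of cuts is standard. Consequently, the
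optimal feasible assignments are the standard assignments of least loss.
\end{proposition}

\subsection{Cancelling the noise}

We obtain $y$ by adding random \emph{jitter} to the nominal sequence. Each spike
gets an independent variable $\xi$, uniform on $[-4\rho, 4\rho]$ in the first
junction of its bundle and on $[-1, 1]$ in the other junctions.
\begin{itemize}
\item In a link bundle we add $\xi$ to the payload.
\item In a bias bundle we add $Q^4\xi$ to the first entry and subtract $Q^4\xi$
from the middle entry. Spare bundles are left unchanged.
\item In a home bundle we add $d^{-1/2}\xi$ to a payload that copies a frame
level, and $Q^5\xi$ to a payload that copies a key.
\end{itemize}
The input $x$ is $y$ plus noise. If the noise is at most $d^{-3}$ in every
entry, then the entries of $x$ are close to nominal.

The frame levels of a switch and the levels of its selected keys are called
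\emph{private}. The switch uses each private level in exactly one mode and on
exactly one segment. We call the mean of $x$ on this segment the \emph{target}
of the level.

For $\tau = \pm 1$, let $S_{eh}^\tau$ be the sum of the $\rho$ payloads that
switch $e$ assigns to coupler $h$ in mode $\tau$. Let $\Theta_e$ be the loss of
switch $e$ in mode $-1$ minus its loss in mode $+1$, when the private levels are
at their targets and each coupler $h$ is at $p_h$. Coupler $h$ receives the same
number $n_h \in \{\rho, 2\rho\}$ of entries in every standard assignment. Put
$w_{eh} = V_{eh}\sqrt{n_h/\psi''(p_h)}$.

A selection is \emph{$\epsilon$-tuned} if
\begin{enumerate}
\item[(T1)] $\abs{S_{eh}^\tau - \rho p_h - \tau w_{eh}} \le \epsilon$ whenever
$V_{eh} \ne 0$ and $\tau = \pm 1$,
\item[(T2)] $\abs{\Theta_e - 2b_e} \le \epsilon$ for every $e$, and
\item[(T3)] for every private level, the mean of the selected payloads in its
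home bundle is within $\epsilon$ of its target.
\end{enumerate}
If the anchors are left out, we omit (T3).

\begin{proposition}\label{prop:tune}
Fix any noise vector whose entries have absolute value at most $d^{-3}$. With
probability $1 - \bigO{Q^{-1/2}}$ over the jitter, there is an $\epsilon$-tuned
selection with $\epsilon = d^2Q^{1 - \rho}$.
\end{proposition}

\subsection{Running the counter}

Once the selection is tuned, the second step of the algorithm writes a rescaled
copy of $V^Ts$ into the couplers. The first step then sets the modes to
$\operatorname{sign}(VV^Ts + b)$.

\begin{proposition}\label{prop:run}
Assume that the noise is at most $d^{-3}$ in every entry, and that there is an
$\epsilon$-tuned selection with $d^3\epsilon \le \beta^3$. Then some start leads
to $3^N$ iterations in each of which the optimal assignment is unique and uses
every level. Without the anchors, some start leads to at least $3^N$ iterations
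if unused levels are kept.
\end{proposition}

Theorem~\ref{thm:lower} follows by taking $N = \Theta(\rho\log m)$. Its proof
uses nothing about the noise except its size. If there is no noise, we can tune
exactly with $\rho = 1$.

\begin{proposition}\label{prop:worst}
There are scalar sequences of length $H^{\bigO{1}}$ on which the algorithm
performs $2^{\Omega(H)}$ iterations, with no level ever unused.
\end{proposition}

By Proposition~\ref{prop:rigid}, the same runs occur if the limit $K$ is
replaced by a suitable fixed penalty per cut. So the lower bounds also hold for
jump models~\cite{bemporad}, and for Viterbi training of the means of a Gaussian
hidden Markov model with a fixed variance and fixed symmetric transitions.

\section{Short runs for few levels}\label{sec:upper}

A long run contains a long window in which the levels hardly move. All
assignments in the window are then nearly optimal for the same levels. We show
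that so many near ties are unlikely.

We return to the original units. For a level vector $\nu$, defined on a subset
of $[H]$, and for any $w \in \mathbb{R}^m$, let
\[
  \ell(z, \nu; w) = -\sum_{i = 1}^m
  \bigl(\psi(\nu_{z_i}) + \psi'(\nu_{z_i})(w_i - \nu_{z_i})\bigr).
\]
This is the loss on the data $w$ without the term $\sum_i \psi(w_i)$, and it is
affine in $w$. We call $\nu$ \emph{$\delta$-separated} if its levels lie in
$[1/2, 3]$ and are at least $\delta$ apart. A family of assignments is
\emph{tame} if, for every interval $I$, the members that have $I$ as a segment
give it at most two different labels.

\begin{proposition}\label{prop:isolate}
Fix a $\delta$-separated $\nu$, a family $\mathcal{N}$ of assignments to its
levels, an integer $r \ge 1$, and $\theta, \eta > 0$. Let $w = w^0 + \eta g$,
where $w^0$ is fixed and $g$ is a standard Gaussian vector. The probability that
$\mathcal{N}$ contains a tame family of more than $4^{r - 1}$ assignments $z$,
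all satisfying
\[
  \ell(z, \nu; w) \le \min_{z' \in \mathcal{N}} \ell(z', \nu; w) + \theta,
\]
is at most $\bigl(36m^3\theta/(\delta\eta)\bigr)^r$.
\end{proposition}

The difficulty is that the levels in the window depend on the noise, and a union
bound over a grid of mesh $\theta$ would cost $\theta^{-H}$. We therefore hold
back a small part of the noise, of size $\eta$. The rest of the noise determines
a list of $m^{\bigO{H}}$ candidate assignments, one of which gives the levels to
within roughly $\eta$. This error appears to be too large, because
Proposition~\ref{prop:isolate} needs $\theta \ll \eta$. However, each assignment
in the window has its means very near the levels. By Eq.~\ref{eq:mean}, the
error changes its loss only by roughly $\eta^2$. The failure probability is then
about $m^{\bigO{H}}\eta^r$, and taking $r \approx \sqrt{H\log m}$ gives
Theorem~\ref{thm:upper}.

\section{Related work}\label{sec:related}

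The closest results concern $k$-means, which is the case $K = m$.
Vattani~\cite{vattani} proved an exponential worst-case bound in the plane.
Manthey and R\"oglin~\cite{mr09} proved smoothed bounds for $n$ points and $k$
centres, including one that is polynomial in $n^{\sqrt{k}}$ and a polynomial
one for scalar data. They later treated Bregman divergences~\cite{mr13}. Arthur,
Manthey, and R\"oglin~\cite{amr} obtained the polynomial bound in every
dimension. These analyses use the fact that each point chooses its centre
independently of the others, which is false for segmentations. As in our
definition, their bounds cover every start, including one chosen after the
noise.

Juang and Rabiner~\cite{juang} proved that segmental $k$-means converges, and
Bemporad et al.~\cite{bemporad} studied the corresponding method for jump
models. We know of no earlier smoothed bound, or superpolynomial lower bound on
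scalar data, for these methods. Br\"uning et al.~\cite{dba} studied a related
method that averages sequences under time warping. They proved an exponential
worst-case bound in the plane, and a smoothed bound that is polynomial for a
constant number of sequences.

Superpolynomial smoothed lower bounds are known for policy
iteration~\cite{christ} and for 3-FLIP in \textsc{MaxCut}~\cite{michel}. Two of
our ingredients appear in the latter paper. One is the threefold recursion
behind Proposition~\ref{prop:counter}, which Michel and Scott gave as a simpler
alternative to a construction of Monien and Tscheuschner~\cite{monien}. The
other is the idea of cancelling noise by a random subset sum, for which they use
a theorem of Lueker~\cite{lueker}. Their smoothed runs rely on an adversary
choosing among the improving moves. In our setting both steps are solved to
optimality, and nothing can be chosen after the start.

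Proposition~\ref{prop:isolate} is an isolation lemma in the tradition of
Mulmuley, Vazirani, and Vazirani~\cite{mvv}, Beier and V\"ocking~\cite{beier},
and R\"oglin and Teng~\cite{roglin}. Tameness lets us use $4^r$ in place of
$H^r$, which is what makes the two sides of the threshold meet.

\section{Concluding remarks}\label{sec:conclusions}

We asked whether noise explains the fast convergence of recurrent segmentation,
as it does for $k$-means. For scalar data it does so exactly when the number of
levels is at most logarithmic. The lower bound applies to the algorithm
of~\cite{source} already with one group of nodes. The upper bound covers only
that case, and it holds with high probability rather than in expectation.

The lower bound limits what can be proved and does not predict slow runs in
practice. Its constants are large, and its improvements are exponentially small,
so stopping at a fixed tolerance avoids it. The slow start also depends on the
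perturbed input. Whether a random start can be slow remains open.

We have not determined the growth above the threshold. The exponent of $m$ lies
between $q^{1/3}$ and $q^{1/2}$ if unused levels are dropped, and between
$q^{1/2}$ and $q$ if they are kept, up to constant factors. It would be
interesting to know whether the two rules really differ.

\appendix
\section{Proofs}

\begin{proof}[of Proposition~\ref{prop:counter}]
We first construct a symmetric weight matrix $W$, and then factor and rescale
it.

The units of the network are arranged in stages $N, \ldots, 1, 0$. Stage
$i \ge 1$ has units $1, \ldots, 6$, of which unit 1 is its \emph{head} and unit
6 its \emph{tail}. Stage 0 has a single unit, which is both its head and its
tail. List all units in this order and give them the scales
$c_u = B^{6N + 1}, \ldots, B^2, B$, where $B = 400$. The nonzero weights are as
follows.
\begin{itemize}
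\item A unit is joined to its successor $v$ in the same stage with weight $c_v$.
\item Units 1, 3, 5 of stage $i$ are joined to the head $v$ of stage $i - 1$
with weights $c_v$, $-c_v$, $c_v$.
\item Units 2, 4, 6 of stage $i$ are joined to the tail of stage $i - 1$ with
weights $4^{-i}$, $-4^{-i}$, $4^{-i}$.
\item $W_{uu}$ is $c_u - c_u/B$ for units 2 and 4, $c_u$ for unit 6, and $c_u/2$
for all other units.
\end{itemize}
Let $b_u = c_u$ for the head of stage $N$, and $b_u = 0$ otherwise.

The \emph{input} of stage $N$ is $+1$. The input of stage $i - 1$ is
$s_1 - s_3 + s_5$, computed from the values in stage $i$. A stage is
\emph{regular} if its values, read in order, change sign at most once. It then
passes an input of $\pm 1$ to the next stage. In a regular stage $i$ with input
$\pm 1$, the update $s \leftarrow \operatorname{sign}(Ws + b)$ obeys three
rules.
\begin{enumerate}
\item[(a)] The head copies the input, and units 3 and 5 copy their
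predecessors. Indeed, the copied value has weight $c_u$, and the other terms
total at most $c_u/2 + 2c_u/B + 1 < 3c_u/4$.
\item[(b)] An even unit that agrees with its predecessor keeps its value, with
margin at least $2c_u - 2c_u/B - 1$.
\item[(c)] An even unit that disagrees with its predecessor takes the value of
the tail of stage $i - 1$, negated in the case of unit 4. Indeed, it agrees with
its successor if it has one, so the terms within the stage cancel. What remains
is the term of size $4^{-i}$ and at most three terms of size $4^{-i - 1}$.
\end{enumerate}
All margins are at least $4^{-N - 1}$. By (a) and (b), if all units of stages
$0, \ldots, i$ equal the input of stage $i$, then none of them changes.

Let $T_0 = 1$ and $T_i = 3T_{i - 1} + 6$. Assume that all units of stages
$0, \ldots, i$ have value $-\tau$, and that the input of stage $i$ is $\tau$
until its tail changes. We claim that these stages stay regular, that one of
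their units changes in each step, and that the tail of stage $i$ first changes
in step $T_i$, after which all of them have value $\tau$.

For $i = 0$ this is rule (a). For $i \ge 1$ the head changes first, which sets
the lower input to $\tau$. By induction the lower stages turn to $\tau$, while
unit 2 waits by (c). Then units 2 and 3 change, which sets the lower input to
$-\tau$. The lower stages turn to $-\tau$ while unit 4 waits. Then units 4 and 5
change, and the lower stages turn to $\tau$ while unit 6 waits. Finally unit 6
changes. This proves the claim, and $T_N \ge 3^N$.

To factor $W$, note that each unit has at most six neighbours, and that for
$u \ne v$,
\[
  \omega_{uv} = \abs{W_{uv}}/\sqrt{c_uc_v}
  \le \min(c_u, c_v)/\sqrt{c_uc_v} \le 1/20.
\]
For each pair of neighbours, give $V$ a column with $\sqrt{\omega_{uv}c_u}$ in
row $u$ and $\operatorname{sign}(W_{uv})\sqrt{\omega_{uv}c_v}$ in row $v$.
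These columns produce the off-diagonal entries of $W$ and contribute at most
$0.3c_u < W_{uu}$ to the diagonal. One more column for each unit, with a single
nonzero entry, gives $VV^T = W$.

The entries of $V$ have absolute value at most $\sqrt{c^*}$, where
$c^* = B^{6N + 1}$. Multiply $V$ by $\beta/\sqrt{c^*}$ and $b$ by $\beta^2/c^*$.
The trajectory is unchanged, and the margins are at least
$4^{-N - 1}\beta^2/c^*$. This is at least $\beta^{5/2}$ if $C_0$ is large
enough. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:rigid}]
Let $\kappa = 0.9d^2$, and let $z$ minimize the loss plus $\kappa$ times the
number of cuts. We call this sum the \emph{cost}.

\emph{Step 1: blocks and fillers use frame levels of their own staircase.}
An entry of a block or filler has loss $\bigO{Q^2}$ under such a level. Every
other level, which we call foreign, is at distance at least $d^{0.6}/2$ and
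gives loss at least $d^{1.2}/5$.

Suppose that a block or filler has labels of both kinds. Take a maximal stretch
of foreign labels in it, and extend an adjacent non-foreign label over the
stretch. This lowers the loss, removes at least one cut, and adds at most one.
Suppose instead that it has only foreign labels. Relabelling all of it with one
frame level saves at least $d \cdot d^{1.2}/6 > 2\kappa$ and adds at most two
cuts. Both cases contradict the choice of $z$.

In particular, there is a cut between any two consecutive staircases, and we can
consider each staircase separately. The padding is already standard.

\emph{Step 2: every junction is uncut or open.}
Charge to a junction the loss of its entries and all cuts next to its entries,
and subtract $3d^2$ for each of its spikes. Call the result its \emph{excess}.
Each filler has loss $\bigO{Q^2d}$. Consider a spike with $j$ cuts among its
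four boundaries.

If $j = 0$, the spike uses a frame level of the staircase. Its loss is
$3d^2 + \bigO{d^{1.1}}$, so it contributes $\bigO{d^{1.1}}$ to the excess.

If $1 \le j \le 3$, then $j - 1$ segments lie inside the spike. An entry outside
these segments shares its level with a filler entry, and has loss
$(1 - o(1))d^2$. Adjacent entries of a spike are $(2 - o(1))d$ apart, so an
inner segment with $k \le 3$ entries has loss at least $(k - 1 - o(1))d^2$. The
loss of the spike is thus at least $(4 - j - o(1))d^2$, and it contributes at
least $(1 - j/10 - o(1))d^2 \ge (0.7 - o(1))d^2$.

If $j = 4$, the spike contributes $4\kappa - 3d^2 = 0.6d^2$ plus its loss. For
the selected spike with its own levels this loss is $\bigO{d^{0.2}}$. For any
other spike it is at least $d^{1.2}/5$, since no level is near its keys.

Any other cut contributes $0.9d^2$. There are at most $Q^2 = d^{0.02}$ spikes.
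So an uncut junction has excess $\bigO{d^{1.12}}$, an open junction using the
own levels has excess $0.6d^2 + \bigO{d^{1.12}}$, and every other set of cuts
gives at least $0.6d^2 + d^{1.2}/6$. We can always make a junction open by
extending the labels of the two neighbouring block entries up to the selected
spike. Hence each junction of $z$ is uncut or open. An isolated entry takes the
level of least loss, which is its own level since all values are close to
nominal.

\emph{Step 3: no block contains a cut.}
Suppose that a block contains $k \ge 1$ cuts. Among the labels on the block,
take one whose nominal value is closest to that of the block, and give it to the
whole block. The loss of the block grows by at most
$\bigO{MQd^{-1/3}} = o(d^2)$. The label changes at no more than $\min(k, 2)$
ends of the block. At each such end we make the adjacent junction open, if there
is one, at a cost of at most $(0.6 + o(1))d^2$. We have saved $0.9kd^2$ by
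removing the cuts, a contradiction.

\emph{Step 4: the groups are standard.}
The open junctions divide the blocks of a staircase into groups, each with one
frame level. Note that $0.6d^2 = 2.4M$. Up to an additive constant and an error
of $o(M)$, the cost of the staircase is $M$ times
\[
  \sum_{\text{groups}} \Bigl(2.4 + \sum_{B_i \text{ in the group}} (o + 2i - f)^2\Bigr),
\]
where $f$ is the nominal level of the group. For an anchor the standard choice
gives $4.8$ and every other choice gives at least $6.4$.

For a switch, subtract $2.2$ per block. A pair of blocks with the level at its
midpoint then scores $0$. The block $B_0$ or $B_L$ alone, with the level at its
value, scores $0.2$. Any other group of one block scores at least $1.2$, and any
other pair at least $2$. A group of $k \ge 3$ blocks has a sum of squares of at
least $k(k^2 - 1)/3 \ge 8k/3$, and scores at least $2.4$. The number of blocks
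is odd, so the only ways to score less than $1.2$ in total are the two modes,
which score $0.2$. Thus $z$ is standard.

Finally, let $z'$ be feasible with $\loss(z', \mu) \le \loss(z, \mu)$. Since $z$
has exactly $K$ segments, $z'$ also minimizes the cost. So $z'$ is standard and
has the same loss as $z$. \qed
\end{proof}

To prove Proposition~\ref{prop:tune} we need a subset sum lemma.

\begin{lemma}\label{lem:sum}
Let $\xi_{kj}$, for $k \in [\rho]$ and $j \in [Q]$, be independent, uniform on
$[-4\rho, 4\rho]$ for $k = 1$ and on $[-1, 1]$ for $k > 1$. Let $f_{kj}$ be
functions with $f_{kj}(0) = 0$ and $1 \le f_{kj}' \le 2$ on these ranges. For
$\mathbf{j} \in [Q]^\rho$, let
\[
  Y_{\mathbf{j}} = c_{\mathbf{j}} + \sum_{k = 1}^\rho f_{kj_k}(\xi_{kj_k}),
\]
where the $c_{\mathbf{j}} \in [-1, 1]$ are constants. With probability at least
$1 - 16\rho^2/Q$, some $\mathbf{j}$ has $\abs{Y_{\mathbf{j}}} \le Q^{1 - \rho}$.
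\end{lemma}

\begin{proof}
Write $\alpha = Q^{1 - \rho}$. Let $E_{\mathbf{j}}$ be the event
$\abs{Y_{\mathbf{j}}} \le \alpha$, and let $X$ count the events that occur. The
terms of $Y_{\mathbf{j}}$ other than $f_{1j_1}$ total at most $2\rho - 1$ in
absolute value. Given these terms, $E_{\mathbf{j}}$ holds when $\xi_{1j_1}$ lies
in a certain subinterval of its range of length at least $\alpha$. So
$\Pr[E_{\mathbf{j}}] \ge \alpha/(8\rho)$ and $\mathbb{E}X \ge Q/(8\rho)$.

If $\mathbf{j}$ and $\mathbf{j}'$ differ in every coordinate, their events are
independent. At most $\rho Q^{\rho - 1}$ vectors $\mathbf{j}' \ne \mathbf{j}$
share a coordinate with $\mathbf{j}$. Each of them involves a variable that
$\mathbf{j}$ does not, and this variable has density at most $1/2$. So
$\Pr[E_{\mathbf{j}'} \mid E_{\mathbf{j}}] \le \alpha$. Hence
$\operatorname{Var}X \le (1 + \rho)\mathbb{E}X$, and Chebyshev's inequality
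gives $\Pr[X = 0] \le (1 + \rho)/\mathbb{E}X \le 16\rho^2/Q$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:tune}]
Select arbitrary spikes in the spare bundles. We then treat the link bundles,
the bias bundles, and the home bundles, in this order. Each time we condition on
the earlier jitter and selections, and apply Lemma~\ref{lem:sum} to the jitter of
the current bundle. A later bundle does not affect a condition that has already
been met.

\emph{Link bundles.} Take $Y = S_{eh}^\tau - \rho p_h - \tau w_{eh}$. Without
the jitter, $\abs{Y} \le \rho d^{-3} + \abs{w_{eh}} \le \sqrt{\rho}$, and we need
a bound of $1$. We therefore apply the proposition only when
$\beta\sqrt{2\rho} \le 1/2$, and we take this as a standing assumption on
$\beta$; it holds for both choices of $\beta$ made below. Then
$\abs{w_{eh}} \le 1/2$, and the lemma gives (T1).

\emph{Bias bundles.} Fix any selection in the bias bundle of switch $e$, and let
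$\Theta_e^0$ be the value of $\Theta_e$ without the jitter of this bundle. We
claim that $\Theta_e^0 = \bigO{Q^3d}$.

First put all levels at their nominal values. In both modes the blocks have
total loss $LM + \bigO{1}$. Each filler has loss $\bigO{d}$, each isolated spike
has loss $\bigO{\rho^2}$, and each other spike has loss $3d^2 + \bigO{Qd}$.
There are $LQ \le Q^2$ spikes, and both modes isolate $L/2$ of them. So the two
losses differ by $\bigO{Q^3d}$.

Next we move the private levels to their targets. In any staircase, the standard
segment of a frame level contains one or two whole blocks, whose nominal mean is
that level. The deviations of its other entries from the level total
$\bigO{Q^2d}$. Hence
\begin{equation}\label{eq:frame}
  \text{the mean of this segment is within } \bigO{Q^2/d}
  \text{ of the nominal level.}
\end{equation}
The target of a key level is off only by the noise. By Eq.~\ref{eq:mean}, the
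move changes the losses by $\bigO{Ld^2(Q^2/d)^2} = \bigO{Q^5}$. This proves the
claim.

Now add the jitter. The terms $\psi(x_i)$ in Eq.~\ref{eq:mean} cancel between
the two modes, so $\Theta_e$ depends on $x$ only through the sums over the
segments. The jitter of a spike changes no such sum unless the spike is
isolated. In this bundle that happens only for the selected spikes, in mode
$+1$. Let $u_k$ and $u_k'$ be the first and the middle entry of the $k$th
selected spike before the jitter, and let $\xi_k$ be its variable. Then
\[
  \Theta_e = \Theta_e^0 + \sum_{k = 1}^\rho
  \bigl(\psi(u_k + Q^4\xi_k) - \psi(u_k) + \psi(u_k' - Q^4\xi_k) - \psi(u_k')\bigr).
\]
By Eq.~\ref{eq:psi}, the $k$th term has derivative $(4 + o(1))dQ^4$ in $\xi_k$.
The lemma applied to $Y = (\Theta_e - 2b_e)/(3dQ^4)$ gives (T2).

\emph{Home bundles.} The private levels and their targets are now fixed. In each
anchor we consider only the $Q$ spikes whose payload copies the relevant private
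level. Let $Y$ be the sum of the selected payloads minus $\rho$ times the
target, divided by the amplitude of the jitter. For a frame level the amplitude
is $d^{-1/2}$, and the target is within $\bigO{Q^2/d}$ of nominal by
Eq.~\ref{eq:frame}. For a key the amplitude is $Q^5$, and the target is within
$5\rho Q^4$ of nominal. In both cases $\abs{Y} \le 1$ without the jitter, and
the lemma gives (T3).

There are $\bigO{N\rho}$ bundles, so the total failure probability is
$\bigO{N\rho^3/Q} = \bigO{Q^{-1/2}}$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:run}]
For a vector $s$ of modes, let $\mu(s)$ be the means of the corresponding
standard assignment. If there are no anchors, put the unused private levels at
their targets.

By (T1), each coupler satisfies
\[
  \mu_h(s) - p_h = \frac{1}{n_h}\sum_{e} w_{eh}s_e + \bigO{\epsilon}.
\]
Each private level is within $\epsilon$ of its target. Without anchors it equals
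the target. With anchors it is the mean of its home payloads, possibly together
with its segment in the switch, and (T3) applies. The levels of the anchors and
of the padding do not depend on $s$. Together with Eq.~\ref{eq:frame}, this
shows that $\mu(s)$ is close to nominal.

By Proposition~\ref{prop:rigid}, the first step applied to $\mu(s)$ puts each
switch in its cheaper mode. Let $G_e$ be the loss of switch $e$ in mode $-1$
minus its loss in mode $+1$. We compare $G_e$ with $\Theta_e$. By
Eq.~\ref{eq:mean}, moving the private levels off their targets has an effect of
$\bigO{d^3\epsilon}$. Both modes give $\rho$ entries to each coupler that the
switch uses, so moving coupler $h$ from $p_h$ to $\mu_h$ adds exactly
$(\psi'(\mu_h) - \psi'(p_h))(S_{eh}^{+1} - S_{eh}^{-1})$. We have
$w_{eh} = \bigO{\beta\sqrt{\rho}}$ and
$\mu_h - p_h = \bigO{\beta/\sqrt{\rho} + \epsilon}$. Using (T1) and
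$\abs{\psi'''} \le 1$, we obtain
\[
\begin{split}
  G_e &= \Theta_e
  + 2\sum_h \frac{\psi''(p_h)}{n_h} w_{eh}\sum_{e'} w_{e'h}s_{e'}
  + \bigO{\beta^3 + d^3\epsilon} \\
  &= 2(VV^Ts + b)_e + \bigO{\beta^3},
\end{split}
\]
where the second line uses (T2). The hidden constant is absolute, so for large
enough $C_0$ the error is less than $2\beta^{5/2}$. Along the trajectory of
Proposition~\ref{prop:counter}, the unique optimal assignment therefore has the
modes $s' = \operatorname{sign}(VV^Ts + b)$, and the second step produces
$\mu(s')$.

Start from $\mu(-1, \ldots, -1)$. In each of the first $3^N$ iterations the
unique optimum differs from the previous assignment, so the loss strictly
decreases. With anchors, every standard assignment uses every level. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $Q$ be the largest even integer with $d^{10} \le m^{\min(a/2, 1)}$, so that
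$\log Q = \Theta(\log m)$. With high probability the noise is at most
$m^{-a/2} \le d^{-10}$ in every entry, which is $d^{-3}$ in the new units.

For a small constant $c' > 0$, let $\rho = \lfloor c'q^{1/3} \rfloor$ in the
first part. In the second part let $\rho = \lfloor c'\sqrt{q} \rfloor$ and leave
out the anchors. Set
\[
  \beta = Q^{-\rho/4}
  \qquad\text{and}\qquad
  N = \lfloor \rho\log Q/(4C_0) \rfloor.
\]
Then $\beta \le 2^{-C_0N}$ and $\beta\sqrt{2\rho} \le 1/2$. The number of levels
is $\bigO{\rho^3\log m}$ in the first part and $\bigO{\rho^2\log m}$ in the
second, so it is at most $H$ if $c'$ is small. If $C$ is large, then
$\rho \ge 2004$. If $c$ is small, then $N\rho^3 \le \sqrt{Q}$. We use the
padding to make the length equal to $m$.

For $\epsilon = d^2Q^{1 - \rho}$ we have
$d^3\epsilon = Q^{501 - \rho} \le \beta^3$. By Propositions~\ref{prop:tune}
and~\ref{prop:run}, with probability $1 - o(1)$ over the jitter and the noise
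together, there is a run of $3^N = m^{\Omega(\rho)}$ iterations. By averaging,
some fixed jitter achieves this probability over the noise alone. This jitter
defines $y \in [1, 2]^m$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:worst}]
Take a large $N$, and let $\rho = 1$, $Q = 2N^2$, and $\beta = 2^{-C_0N}$, with
no noise. Follow the proof of Proposition~\ref{prop:tune}. In each bundle select
any of the spikes under consideration. The quantity to be tuned has the form
$Y = c + f(\xi)$ with $\abs{c} \le 1$, $f(0) = 0$, and $f' \ge 1$, so we can
choose $\xi \in [-1, 1]$ with $Y = 0$. The resulting selection is $0$-tuned.
Proposition~\ref{prop:run} gives $3^N$ iterations with $\bigO{N}$ levels on a
sequence of length $N^{\bigO{1}}$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:isolate}]
A \emph{test} is a condition of the form $z_i = z_{i + 1}$ or $z_i = h$. We first
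show that in a tame family with at least two members, some test is passed by at
least a quarter of the members but not by all of them.

Suppose that no test of the first form works. Then each boundary is a cut either
in no member or in more than three quarters of them. Boundaries of the second
kind divide $[m]$ into intervals. Let $I$ be one that contains a position $i$ on
which the members disagree. More than half of the members have $I$ as a segment.
By tameness, more than a quarter give it the same label $h$. So the test
$z_i = h$ works.

Now assume that the family in the statement exists. Subfamilies of tame families
are tame, so we can find a test and restrict to the members that pass it, $r$
times in a row. Let $C_j$ be the $j$th test. Take a member that is removed in
round $j$, and let $C_j'$ be the condition that prescribes its labels at the one
or two positions of the test. There are at most $(2m^3)^r$ possible sequences
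$C_1, C_1', \ldots, C_r, C_r'$. Fix one that occurs for some $w$, and define
\[
  F_j(w) = \min_{C_1, \ldots, C_{j - 1}, C_j} \ell(z, \nu; w)
  - \min_{C_1, \ldots, C_{j - 1}, C_j'} \ell(z, \nu; w),
\]
where the minima are over the members of $\mathcal{N}$ that satisfy the listed
conditions. Whenever this sequence occurs, $\abs{F_j(w)} \le \theta$ for all $j$.

Let $u_j$ be $\mathbf{e}_i - \mathbf{e}_{i + 1}$ if $C_j$ has the first form, and
the unit vector $\mathbf{e}_i$ if it has the second. As $w$ moves along $u_j$,
the value of $\ell$ changes at one common rate for all assignments satisfying
$C_j$, and at another common rate for all assignments satisfying $C_j'$. The two
rates differ by at least $\delta/9$, since $\psi'' \ge 1/9$ on $[1/2, 3]$. So
$F_j$ is constant along $u_1, \ldots, u_{j - 1}$, and it is affine along $u_j$
with slope at least $\delta/9$ in absolute value. In particular, the vectors
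$u_j$ are linearly independent.

Condition on the component of $w$ orthogonal to these vectors, and write the
rest as $\sum_j \alpha_ju_j$. The Gram determinant of the vectors is at most
$2^r$, so the density of $(\alpha_1, \ldots, \alpha_r)$ is at most $\eta^{-r}$.
The function $F_j$ depends only on $\alpha_j, \ldots, \alpha_r$, and
$\abs{F_j} \le \theta$ confines $\alpha_j$ to an interval of length at most
$18\theta/\delta$. Integrating over $\alpha_1, \ldots, \alpha_r$ in this order
bounds the probability by $(18\theta/(\delta\eta))^r$. A union bound over the
sequences completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Set
\[
  \sigma_0 = \frac{\sigma}{2m}, \quad
  \delta = \frac{\sigma_0}{m^6}, \quad
  \gamma = \frac{\delta^2}{m^4}, \quad
  r = \bigl\lceil \sqrt{H\log m} \bigr\rceil, \quad
  \eta = \gamma^{1 + 2H/r}.
\]
In both noise models every eigenvalue of the covariance of $x$ is at least
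$(\sigma/m)^2$. For timestamps this holds because the matrix that takes partial
sums has norm at most $m$. Since $\eta \le \sigma_0$, we can write
\[
  x = x' + \eta g', \qquad x' = x'' + \sigma_0g'',
\]
where $x''$, $g''$, and $g'$ are independent and the last two are standard
Gaussian vectors. We identify three events that hold with high probability.

\emph{First event.} All $x_i$ lie in $[3/4, 5/2]$, all $\abs{g_i'} \le m$, and
the means of $x$ over any two disjoint intervals differ by at least $2\delta$.
For the last part, there are at most $m^4$ pairs of intervals, and each
difference is Gaussian with standard deviation at least $\sigma_0/m$.

\emph{Second event.} Let $\nu$ be a $\delta$-separated level vector on a subset
of $[H]$ whose values are multiples of $\gamma$. There are at most
$(4/\gamma)^H$ such vectors. Let $\mathcal{Z}(\nu)$ consist of the feasible
assignments to its levels that are within $m^3\gamma$ of minimizing
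$\ell(\cdot, \nu; x')$.

This family is tame. Indeed, consider a segment $I$ of a member, with mean $u$
under $x'$ and with label $h$. Suppose that another level $\nu_{h'}$ lies between
$u$ and $\nu_h$, where $\nu_{h'} = u$ is allowed. Relabelling $I$ with $h'$
preserves feasibility and lowers $\ell$ by
\[
  \abs{I}\bigl(D(\nu_{h'}, \nu_h) + (u - \nu_{h'})(\psi'(\nu_{h'}) - \psi'(\nu_h))\bigr)
  \ge \delta^2/18 > m^3\gamma,
\]
which is impossible. So the label of $I$ is one of the two levels next to $u$.

Apply Proposition~\ref{prop:isolate} to $g''$, given $x''$. For every $k \ge 1$,
\[
  \Pr\bigl[\abs{\mathcal{Z}(\nu)} > 4^{k - 1}\bigr]
  \le \bigl(36m^6\gamma/(\delta\sigma_0)\bigr)^k \le 8^{-k}.
\]
Hence $\mathbb{E}\abs{\mathcal{Z}(\nu)} \le 2$. Let $\mathcal{C}$ be the union
of all these families, which depends only on $x'$. The second event is that
$\abs{\mathcal{C}} \le 2m(4/\gamma)^H$. It fails with probability at most $1/m$.

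\emph{Third event.} Condition on $x'$. Let $z^0 \in \mathcal{C}$ be such that its
vector $\nu$ of means under $x'$ is $\delta$-separated. Let $\mathcal{N}(z^0)$
consist of the feasible assignments that use exactly the same labels as $z^0$
and whose means under $x'$ are within $3m\eta$ of $\nu$. The third event is that
no $\mathcal{N}(z^0)$ contains a tame family of more than $4^{r - 1}$
assignments, all within $m^4\eta^2$ of minimizing $\ell(\cdot, \nu; x)$ over
$\mathcal{N}(z^0)$. Given the second event, Proposition~\ref{prop:isolate}
applied to $g'$ bounds its failure probability by
\[
  \abs{\mathcal{C}}(36m^7\eta/\delta)^r
  \le \abs{\mathcal{C}}(\eta/\gamma)^r
  \le 2m(4\gamma)^H = o(1).
\]

Assume from now on that all three events hold, and consider any run.

\emph{The used levels are separated.} In an optimal assignment each segment $I$
has a label minimizing $D(\bar{x}_I, \mu_h)$. If $\mu_h < \mu_{h'}$, then
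$D(u, \mu_h) - D(u, \mu_{h'})$ is strictly increasing in $u$. So no segment
labelled $h$ has a larger mean than a segment labelled $h'$. By the first event,
the used levels are $2\delta$-separated after each update.

\emph{The levels cannot stand still.} Let $T = H4^r$ if unused levels are
dropped, and $T = 2^H4^r$ if they are kept. Call an iteration \emph{small} if it
is not the last one and moves no level by more than $\eta^2/T$. Suppose that $T$
consecutive iterations are small. Their assignments are distinct, because the
loss after an iteration is determined by its assignment and strictly decreases.
The set of used labels takes at most $H$ values under the first rule and at most
$2^H$ under the second. So a family $Z$ of at least $4^r$ of these assignments
uses one common set $U$ of labels.

Pick $z^0 \in Z$, and let $\mu$ and $\nu$ be its means under $x$ and $x'$. They
differ by at most $m\eta$, so $\nu$ is $\delta$-separated. Each $z \in Z$ has
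its means under $x$ within $\eta^2$ of $\mu$, and it is optimal for levels that
are within $\eta^2$ of $\mu$ on $U$. On $[1/2, 3]$ the function $\ell$ is
$\bigO{m}$-Lipschitz in both the levels and the data, in the maximum norm. So
each $z \in Z$ is within $\bigO{m\eta^2}$ of minimizing $\ell(\cdot, \mu; x)$
over the feasible assignments with labels in $U$.

Round $\mu$ to a vector $\hat{\nu}$ of multiples of $\gamma$, which is
$\delta$-separated. Replacing $(\mu, x)$ by $(\hat{\nu}, x')$ changes $\ell$ by
$\bigO{m^2\gamma}$. Hence $Z \subseteq \mathcal{Z}(\hat{\nu})$. In particular,
$Z$ is tame and $z^0 \in \mathcal{C}$.

The means under $x'$ of each $z \in Z$ are within $2m\eta + \eta^2$ of $\nu$, so
$Z \subseteq \mathcal{N}(z^0)$. For any $z \in \mathcal{N}(z^0)$, the means under
$x$ are within $5m\eta$ of both $\mu$ and $\nu$. Eq.~\ref{eq:mean} then gives
\[
  \abs{\ell(z, \nu; x) - \ell(z, \mu; x)} = \bigO{m^3\eta^2}.
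\]
Thus every member of $Z$ is within $m^4\eta^2$ of minimizing
$\ell(\cdot, \nu; x)$ over $\mathcal{N}(z^0)$. This contradicts the third event.

\emph{Counting the iterations.} The loss is $\bigO{m}$ after the first iteration
and is never negative. By Eq.~\ref{eq:mean}, an iteration that moves a level by
more than $\eta^2/T$ lowers the loss by $\Omega(\eta^4/T^2)$. We have shown that
any $T$ consecutive iterations before the last one include such an iteration.
Therefore
\[
  \iter(x) = \bigO{mT^3\eta^{-4}}.
\]
Both $\eta^{-1}$ and $4^r$ are $m^{\bigO{1 + \sqrt{q}}}$, while $H \le m$ and
$2^H = m^q$. This gives both bounds. \qed
\end{proof}

\end{document}
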